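# Innovation Pursuit at Any Noise Level: Polynomial-Time Identification of Intersecting Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A member of a union of subspaces has an innovation if it is not contained in the sum of the other members. This paper shows that innovation makes subspace identification tractable at every noise level. Given data corrupted by white Gaussian noise of unknown and arbitrarily large variance, a spectral algorithm recovers the subspaces from fourth moments, in time and sample size polynomial in the dimension and the number of subspaces. The subspaces may share all but one of their dimensions, and no parametric law is assumed for the data. The only conditioning parameter measures the size of the innovation and how far each cluster is from lying on a quadric. The guarantee applies to each subspace separately, so the remaining data need not lie on subspaces. More generally, a subspace that a polynomial of degree $t$ distinguishes from the remaining data is recovered from moments of order $2t+2$. We prove that this order is optimal, that the dependence $\sigma^{4t+4}$ of the sample size on the noise level is optimal, and that statistical query algorithms need an exponent linear in $t$. For mixtures of probabilistic principal component analyzers with innovation, the method recovers all parameters and approaches the Bayes clustering error.

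**Index Terms**—Subspace clustering, innovation pursuit, method of moments, mixture models, unsupervised learning.

## I. Introduction

High-dimensional measurements are often produced by sources with few degrees of freedom. A single source is commonly modeled by a linear subspace and estimated by principal component analysis (PCA). White noise places no limit on what PCA can identify: a higher noise level costs more data, and the computation stays polynomial.

Several sources lead to a union of subspaces and to the subspace clustering problem [2]. Here it is much less clear which arrangements remain tractable in strong noise, particularly when the subspaces are numerous and intersect. No observed point is then close to its subspace, and the neighbors of a point say almost nothing about its label.

Rahmani and Atia [1] proposed that what matters is *innovation*: each subspace should contribute a direction that the others, taken together, lack. Their algorithm, iPursuit, searches for such a direction by linear programming, and in experiments it tolerates very large intersections. Its guarantees cover noiseless data only. They also require a suitable constraint vector and inequalities involving the solution of an oracle program. This paper proves that innovation, together with a spread condition inside each cluster, suffices for polynomial-time identification at any noise level.

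### A. Related work

Methods based on spectral clustering first build a graph on the data. Sparse subspace clustering [3], [4] and thresholding [5] have guarantees in noise, provided that the affinities between the subspaces are small and the noise is below a threshold. Li, Rahmani and Li [6] analyzed the graph built by innovation search. They allow large intersections, but assume noiseless data and incoherent innovative components.

Algebraic methods differentiate polynomials that vanish on the data [7], [8]. For $N$ subspaces they use degree $N$ in general, which has exponential cost, and they evaluate the derivatives at points of the subspaces. González-Sanz et al. [10] estimate vanishing polynomials and their zero set from debiased moments in strong noise. Kileel and Pereira [9] proposed a method of moments for noisy unions of subspaces, which is the closest precedent for our setting. They characterize the global optima of a nonconvex objective and prove that their power iteration converges, but not that it reaches a global optimum.

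Statistical methods fit a parametric mixture, such as a mixture of probabilistic PCA models [11]. Hsu and Kakade [12] learn spherical Gaussians with linearly independent means in polynomial time, without separation. This corresponds to subspaces of dimension one, for which innovation is linear independence. For general covariances, Ge, Huang and Kakade [13] require randomly perturbed parameters. Anderson et al. [14] handle arbitrary subspaces with centered Gaussian data. They require well-separated components, and their bound is triply exponential in the inverse of the smallest weight.

Chandra et al. [15] gave a robust algebraic algorithm for many subspaces, with a smoothed analysis completed in [16]. It requires the spans of the tensor powers of the clusters to form a direct sum. If the clusters fill their subspaces, this fails in every degree as soon as two subspaces share a nonzero vector. We require only that the tensor power of the target subspace not be contained in the sum of the others.

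Several of our tools have precedents. Solving linear equations for a space of matrices and then diagonalizing is the strategy of [17], [18], and diagonalizing a random approximate solution appears in [19]. Averaging over a rank-one perturbation is familiar from [20]. Our noise estimate follows the idea of Lindsay [21]. The lower bounds use moment matching as in [22], [23] and harmonic decomposition as in [24].

### B. Contributions

First, we give what is, to our knowledge, the first polynomial-time algorithm that identifies an unbounded number of intersecting subspaces at every noise level without a parametric model (Theorem 8). Second, its guarantee is local: an innovative subspace is found however ill-conditioned the remaining data are (Theorem 5). Third, innovations of higher order remove the restriction in [1] that there be no more subspaces than dimensions (Lemma 6). Fourth, for a common noise variance we extend the theorem of Hsu and Kakade from lines to intersecting subspaces of any dimension (Theorem 9). Fifth, we prove matching lower bounds on the moment order and the noise exponent, and a statistical query lower bound on the cost (Theorem 10).

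### C. Notation and definitions

The ambient dimension is $M\ge2$, and $g$ denotes a standard Gaussian vector. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of an operator. Symmetric operators are identified with bilinear forms, and $W(Q)$ means $W(Q,Q)$.

Let $\mathcal H_j$ be the space of forms (homogeneous polynomials) of degree $j$ on $\mathbb R^M$. We identify a form with its symmetric tensor, $f(x)=\langle f,x^{\otimes j}\rangle$, and give it the Frobenius norm. In particular, vectors are linear forms, and $|f(x)|\le\|f\|\|x\|^j$. For $f\in\mathcal H_i$ and $h\in\mathcal H_j$, Bombieri's inequality [25] states that

$$\binom{i+j}{i}^{-1}\|f\|^2\|h\|^2\le\|fh\|^2\le\|f\|^2\|h\|^2. \tag{1}$$

For a subspace $\mathcal S$, let $\Pi$ be its orthogonal projector and put $(Rf)(x)=f(\Pi x)$. The map $R$ is an orthogonal projector on each $\mathcal H_j$, and $R(fh)=(Rf)(Rh)$. Subscripts and primes on $\Pi$ and $R$ follow those on $\mathcal S$. The distance between $\mathcal S$ and $\mathcal S'$ is $\|\Pi-\Pi'\|$.

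*Innovation of order $t$.* Let $d$ be a random vector that represents a clean data point.

**Definition 1.** Let $t\ge1$ and $0<\gamma\le1$. A proper subspace $\mathcal S\subset\mathbb R^M$ is *$(t,\gamma)$-innovative* if there is a unit form $p\in\mathcal H_t$ such that

- (a) $p(d)=0$ almost surely on the event $d\notin\mathcal S$;
- (b) $\|Rp\|^2\ge\gamma$;
- (c) $\mathbb E\,Q(d)^2\ge\gamma\|RQ\|^2$ for every $Q\in\mathcal H_{t+1}$.

The main case is $t=1$. For a union of subspaces, (a) and (b) then ask for one unit vector that is orthogonal to the other subspaces and has projection at least $\sqrt\gamma$ on $\mathcal S$. This is a direction of innovation in the sense of [1]. Condition (c) is a quadratic version of the permeance statistic used there.

Throughout, $\delta\in(0,1)$ is a failure probability, and

$$m=\dim\mathcal H_t\le M^t,\qquad \Gamma=\frac{(2tM)^t}{\gamma\delta}.$$

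The letters $C,C_1,C_2$ denote absolute constants, and $C$ may change between statements. We write $a\lesssim b$ if $a\le\Gamma^Cb$. "Innovative" always means $(t,\gamma)$-innovative.

## II. Proposed Approach

This section recovers the subspaces from an approximate moment matrix of the clean data. Section III obtains that matrix from noisy data.

**Data Model 1.** The observations are $z_i=d_i+\sigma g_i$, $1\le i\le n$, where the $g_i$ are independent standard Gaussian vectors, independent of the clean points. Either the $d_i$ are independent copies of $d$, or they are deterministic and $d$ is uniformly distributed on them. The scale is such that $\mathbb E\|d\|^{4t+4}\le1$.

The moment matrix is the form $A(Q,Q')=\mathbb E\,Q(d)Q'(d)$ on $\mathcal H_{t+1}$. Note that $0\preceq A\preceq I$.

### A. Innovation pursuit from moments: Insight

Let $t=1$, and suppose that $A$ is known exactly. Its kernel consists of the quadrics that vanish on the data. For a form $Q$, write

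$$\partial Q(x,y)=y^T\nabla Q(x).$$

If $Q\in\ker A$, then $Q$ vanishes on $\mathcal S$ by (c), so $\partial Q$ vanishes on $\mathcal S\times\mathcal S$. On the other hand, $pb\in\ker A$ for every $b\perp\mathcal S$, and $\partial(pb)(x,y)=p(x)b(y)$ for $x\in\mathcal S$. Thus the forms $\partial Q$ detect typical pairs with exactly one point in $\mathcal S$, whatever the number of subspaces.

In strong noise there are no clean pairs on which to evaluate these forms. We search instead for a symmetric bilinear form $B$ such that

$$B(x,y)\,\partial Q(x,y)=0\quad\text{for all clean points }x,y\text{ and all }Q\in\ker A. \tag{2}$$

This condition is linear in $B$. It depends only on $A$, because the mean square of its left side over independent clean points is $(A\otimes A)(B\,\partial Q)$. One solution is $p(x)p(y)$. Every solution vanishes on pairs with exactly one point in $\mathcal S$, and is therefore block diagonal after whitening. An eigenvector of a random solution should then be a direction of innovation.

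**Remark 1.** The $\ell_1$ cost of [1] cannot play this role under innovation alone. In $\mathbb R^5$ let $\mathcal S_k=\operatorname{span}(e_k,u_k)$, $k=1,2,3$, where the $u_k$ are pairwise nonparallel unit vectors in $\operatorname{span}(e_4,e_5)$ with $|u_k^Te_5|\le1/4$. The innovation subspaces are the lines through $e_1,e_2,e_3$. For equal weights and uniform data on the unit circles, $\mathbb E|e_k^Td|=2/(3\pi)$, whereas $\mathbb E|e_5^Td|\le1/(2\pi)$. So the $\ell_1$ minimizer on the sphere lies in no innovation subspace, contrary to the conjecture in the appendix of [1].

### B. Randomized direction search

The obstacle to using (2) is stability. Innovation gives no lower bound on the least nonzero singular value of either linear system. The dimensions of both kernels can jump under arbitrarily small perturbations, so neither kernel can be estimated reliably. Algorithm 1 avoids computing them. It replaces (2) by a penalty and samples from the corresponding Gaussian distribution.

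A symmetric operator $B$ on $\mathcal H_t$ is identified with the polynomial $B(x,y)=\langle x^{\otimes t},By^{\otimes t}\rangle$. For $Q\in\mathcal H_{t+1}$, the product $B\,\partial Q$ lies in $\mathcal H_{2t}\otimes\mathcal H_{t+1}$. For $\alpha\in\{1,\dots,M\}^{t-1}$, put $x_\alpha=x_{\alpha_1}\cdots x_{\alpha_{t-1}}$.

---

**Algorithm 1** Innovation pursuit from moments

**Input:** $t,\gamma,\delta$, a number $\eta>0$, and a symmetric $\hat A$ with $\|\hat A-A\|\le\eta$.

1. **Regularization.** Set $W=\hat A+2\eta I$. Define quadratic forms $\Sigma$ on $\mathcal H_t$ and $W_+$ on $\mathcal H_{2t}$ by
$$\Sigma(f)=\sum_{i=1}^M W(x_if),\qquad W_+(F)=\min\Big\{\sum_\alpha W(F_\alpha):F=\sum_\alpha x_\alpha F_\alpha\Big\}.$$
For $t=1$, $W_+=W$.
2. **Penalty.** Take a basis $\{Q_j\}$ of $\mathcal H_{t+1}$ that is orthonormal for $W$, and set
$$\mathcal E(B)=\sum_j(W_+\otimes W)(B\,\partial Q_j).$$
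3. **Sampling.** Draw a symmetric $B$ with density proportional to $\exp\big(-(\|B\|_F^2+\mathcal E(B))/2\big)$.
4. **Directions.** Call a simple eigenvalue of $\Sigma^{1/2}B\Sigma^{1/2}$ *isolated* if it is at distance at least $\tau=\Gamma^{-8}$ from zero and from all other eigenvalues. For each isolated eigenvalue, with unit eigenvector $v$, set $f=\Sigma^{-1/2}v$.
5. **Subspaces.** For each such $f$, form the matrix $(G_f)_{ij}=W(x_if,x_jf)$. Output the span of its eigenvectors with eigenvalue above $\gamma/(8(t+1))$.

---

### C. Performance guarantees

In this subsection we assume $\|\hat A-A\|\le\eta\le\Gamma^{-C}$ for a sufficiently large $C$. The first lemma shows that innovative subspaces are few and separated.

**Lemma 1.** *If $\mathcal S\ne\mathcal S'$ are innovative, with forms $p$ and $p'$, then $R'p=0$ and*
$$\|\Pi-\Pi'\|\ge\|\Pi'(I-\Pi)\|\ge\sqrt\gamma/t.$$
*There are at most $m$ innovative subspaces.*

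Fix an innovative subspace $\mathcal S$ with form $p$. Define the *leakage* of $f\in\mathcal H_t$ by

$$\ell(f)=\big(\mathbb E\,f(d)^2\operatorname{dist}(d,\mathcal S)^2\big)^{1/2}.$$

This is a seminorm with $\ell(f)\le\|f\|$ and $\ell(p)=0$. The next lemma is the stable version of the two observations about (2).

**Lemma 2.** *We have $\mathcal E(pp^T)\le2\Gamma^4$. Moreover, for every symmetric $B$ and every $h\in\mathcal H_t$,*
$$\ell(BRh)^2\le3\cdot4^tM\gamma^{-2}\,\eta\,\mathcal E(B)\|h\|^2.$$

Each direction found in Step 4 either nearly vanishes on $\mathcal S$ or has almost no leakage.

**Lemma 3.** *Suppose $\|B\|_F^2+\mathcal E(B)\le\Gamma^2$. Every $f$ from Step 4 has $\|f\|\lesssim1$. If $\|Rf\|\ge\Gamma^{-2}$, then $\|Rf\|\ge1/2$ and $\ell(f)\lesssim\sqrt\eta$.*

The randomness of $B$ ensures that the second alternative occurs.

**Lemma 4.** *With probability at least $1-\delta/(2m)$, some $f$ from Step 4 satisfies $|\langle f,\Sigma p\rangle|\ge\Gamma^{-1}$.*

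**Theorem 5.** *Algorithm 1 outputs at most $m$ subspaces, and with probability at least $1-\delta$ the following hold.*

1. *Every innovative subspace is within distance $\Gamma^C\sqrt\eta$ of an output.*
2. *Suppose that $d$ lies almost surely in a union of innovative subspaces $\mathcal S_1,\dots,\mathcal S_N$. Then every $\mathcal S_k$ is within $\Gamma^C\eta$ of an output, and every output is within $\Gamma^C\eta$ of some $\mathcal S_k$.*

In the second case, suppose $\Gamma^C\eta<\sqrt\gamma/(4t)$, and discard each output that is within $\sqrt\gamma/(2t)$ of an earlier one. By Lemma 1 this leaves exactly one estimate of each subspace. We call this step *removing duplicates*.

Three features of the theorem deserve comment.

1\. *The requirement on the distribution is mild.* For $Q\in\mathcal H_j$ and any vector $a$, keeping only the top Hermite component gives

$$\mathbb E\,Q(a+\rho g)^2\ge j!\,\rho^{2j}\|Q\|^2. \tag{3}$$

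Consider a cluster of weight $w$. If its law is any distribution on $\mathcal S$ convolved with $\mathcal N(0,\rho^2\Pi)$, then (c) holds with $\gamma=w\rho^{2t+2}$. If it is uniform on the unit sphere of an $r$-dimensional $\mathcal S$, then (c) holds for $t=1$ with $\gamma=2w/(r(r+2))$. For a finite cluster and $t=1$, (c) holds with some $\gamma>0$ whenever the cluster lies on no quadric of $\mathcal S$. Thus $r(r+1)/2$ generic points suffice. By comparison, the condition in [1, Lemma 1] excludes only quadrics that are products of two linear forms.

2\. *Intersections cost nothing.* Let $N\ge2$ subspaces of dimension $r$ share $r-1$ dimensions, with the remaining directions orthogonal to each other and to the shared part. With equal weights and uniform data on the spheres, all are innovative with $t=1$ and $\gamma=2/(Nr(r+2))$.

3\. *The remaining data are almost unconstrained.* In the first assertion, the points outside $\mathcal S$ may have any distribution on $\{p=0\}$ that meets the moment bound. They may lie on nested subspaces or curved sets, and they may come arbitrarily close to $\mathcal S$.

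### D. Complexity analysis

We count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition as primitives. Let $J$ be the surjection $(F_\alpha)\mapsto\sum_\alpha x_\alpha F_\alpha$. Then $W_+=(J(I\otimes W^{-1})J^T)^{-1}$. Every step of Algorithm 1 is therefore linear algebra in dimension $M^{O(t)}$, and the cost is $(tM)^{O(t)}$, independently of $N$, $\gamma$ and $\eta$.

For noiseless deterministic data, $A$ is known exactly and $\eta$ can be taken arbitrarily small. In the second case of Theorem 5, assignment to the nearest output then correctly labels every point that lies in only one subspace.

### E. How to choose the order $t$?

Order one allows at most $M$ subspaces. At the other extreme, any $N\ge2$ pairwise non-nested subspaces satisfy (a) and (b) with $t=N-1$ and some $\gamma>0$, by taking products of linear forms. A much smaller order suffices if just one direction of each subspace is slightly perturbed.

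**Lemma 6.** *Let $\mathcal S_k=\mathcal T_k+\operatorname{span}(v_k+\rho g_k)$, $1\le k\le N$. Here the $\mathcal T_k$ are arbitrary subspaces of dimension less than $r$, $\|v_k\|\le1$, $0<\rho\le1$, and the $g_k$ are independent standard Gaussian vectors. Suppose*
$$(N-1)\binom{r+t-1}{t}<\binom{M+t-1}{t}.$$
*Then with probability at least $1-\delta$, for any data on their union, all the $\mathcal S_k$ satisfy (a) and (b) with $\gamma=(\rho\delta/(2tMN))^{Ct}$.*

For example, if $r\le M^{1-a}$ and $N\le M^b$ with $a,b>0$ fixed, then $t=\lfloor b/a\rfloor+1$ suffices for large $M$.

## III. Noisy Data

### A. Unknown noise level

Let $\Delta$ be the Laplacian. For a trial variance $\nu$ and a polynomial $F$, define

$$L_\nu(F)=\frac1n\sum_{i=1}^n\big(e^{-\nu\Delta/2}F\big)(z_i),\qquad \hat A_\nu(Q,Q')=L_\nu(QQ').$$

The exponential is a finite sum, and $\hat A_{\sigma^2}$ is an unbiased estimate of $A$. Innovation also reveals $\sigma$, because it forces $\hat A_\nu$ to acquire a negative eigenvalue just after $\nu$ passes $\sigma^2$.

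---

**Algorithm 2** Innovation pursuit at an unknown noise level

**Input:** the observations, $t,\gamma,\delta$, and a step $\eta_0>0$.

1. Scan $\nu=\eta_0,2\eta_0,\dots,n\eta_0$. Stop at the first value with $\lambda_{\min}(\hat A_\nu)<-\eta_0$, and fail if there is none.
2. Run Algorithm 1 on $\hat A_\nu$ with $\eta=\Gamma^{C_1}\eta_0$, where $C_1$ is the constant of Lemma 7.

---

**Lemma 7.** *Suppose that an innovative subspace exists, $\eta_0\le\Gamma^{-C}$, and $n\ge\Gamma^C(1+\sigma)^{4t+4}\eta_0^{-2}$. With probability at least $1-\delta$, the scan stops at a value $\nu$ such that*
$$|\nu-\sigma^2|\le\Gamma^{C_1}\eta_0\quad\text{and}\quad|L_\nu(F)-\mathbb EF(d)|\le\Gamma^{C_1}\eta_0\|F\|$$
*for every form $F$ of degree at most $2t+2$. In particular, $\|\hat A_\nu-A\|\le\eta$.*

The following theorem is the main result.

**Theorem 8.** *Let the data follow Data Model 1 with any $\sigma\ge0$, let $0<\varepsilon<1$, and suppose*
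$$n\ge\Gamma^{C}\,\frac{(1+\sigma)^{4t+4}}{\varepsilon^2}.$$
*Algorithm 2 with $\eta_0=\varepsilon\Gamma^{-C_2}$ uses $n(tM)^{O(t)}$ operations, and with probability at least $1-2\delta$ the following hold.*

1. *Every $(t,\gamma)$-innovative subspace is within $\sqrt\varepsilon$ of one of at most $M^t$ outputs.*
2. *If the clean data lie in a union of $N$ such subspaces, then removing duplicates leaves exactly $N$ outputs, one within $\varepsilon$ of each subspace.*

*The algorithm is not given $\sigma$, $N$, or the dimensions of the subspaces.*

Under the innovation condition of [1], the sample size is thus $\operatorname{poly}(M,1/\gamma,1/\delta)\,(1+\sigma)^8/\varepsilon^2$, and the running time is linear in the number of points.

### B. Clustering the data points

In strong noise, exact labels are unattainable even when the model is known, and the benchmark is the Bayes error. For Gaussian clusters, the directions found in Step 4 determine the whole model.

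**Theorem 9.** *Let the $d_i$ be independent samples from $\sum_{k=1}^Nw_k\mathcal N(\mu_k,\Lambda_k)$ in Data Model 1. Suppose that the subspaces $\mathcal S_k=\operatorname{span}(\mu_k)+\operatorname{range}(\Lambda_k)$ are distinct and innovative. Let $0<\varepsilon<1$ and $n\ge\Gamma^C(1+\sigma)^{4t+4}\varepsilon^{-4}$. Then, with probability at least $1-2\delta$, one can find $N$ and estimate $\sigma^2$ and all $w_k,\mu_k,\Lambda_k$ within $\varepsilon$, up to relabeling, in $n(tM)^{O(t)}$ operations. If $\sigma>0$, the resulting classifier has error at most the Bayes error plus $\Gamma^C(1+\sigma^{-2})\varepsilon$.*

## IV. Limitations and Lower Bounds

### A. Limitations of the analysis

The absolute exponents are large and have not been optimized, and we make no claim about practical sample sizes. Without the union-of-subspaces assumption, the output list may contain additional subspaces. Arbitrary outliers and non-Gaussian perturbations are covered only to the extent that they change the moment matrix by at most $\eta$.

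### B. Lower bounds

The next theorem shows that the dependence on $t$ is inherent. A statistical query of tolerance $\omega$ returns the expectation of a chosen $[-1,1]$-valued function of one observation, with an adversarial error of at most $\omega$.

**Theorem 10.** *Let $t\ge1$, $M\ge3$ and $\sigma\ge1$. There is a family of clean distributions satisfying Data Model 1, each supported on $t+1$ hyperplanes that are innovative with $\gamma=(2tM)^{-Ct}$, with the following properties. Call a method successful if, for each member, it estimates the arrangement within $1/(4t+4)$ with probability at least $3/4$.*

1. *All members have the same moments up to order $2t+1$, and no method that uses only these moments is successful.*
2. *A successful method needs at least $\frac1{10}(\sigma^2/2)^{2t+2}$ independent observations.*
3. *A successful method that uses only statistical queries of tolerance $\omega$ needs at least $\frac{\omega^2}{8}(\sigma^2/2)^{2t+2}\binom{M+2t}{2t+2}$ queries.*

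## Appendix

Since $\eta\le\Gamma^{-C}$ with $C$ large, a quantity that is $\lesssim\sqrt\eta$ may be assumed smaller than any fixed negative power of $\Gamma$. We use the following consequences of the definitions:

$$A+\eta I\preceq W\preceq A+3\eta I,\qquad W\succeq A\succeq\gamma R. \tag{4}$$

Put $\Sigma_0(f)=\mathbb E\|d\|^2f(d)^2=\sum_iA(x_if)$. Then $0\prec\Sigma-\Sigma_0\preceq3M\eta I$ and $\|\Sigma\|\le2$. By (b), (c) and (1),

$$\Sigma(p)\ge\Sigma_0(p)\ge\gamma\sum_i\|(Rx_i)(Rp)\|^2\ge\frac{\gamma^2}{t+1}\ge m\Gamma^{-2}. \tag{5}$$

### Proof of Lemma 1

Suppose $R'p\neq0$. For $b\perp\mathcal S$, the form $pb$ vanishes at $d$ almost surely by (a). Condition (c) for $\mathcal S'$ gives $(R'p)(R'b)=0$, so $R'b=0$. Hence $\mathcal S'\subseteq\mathcal S$. Then $Rp'\ne0$ by (b), and the same argument gives $\mathcal S\subseteq\mathcal S'$, a contradiction.

Thus $R'p=0$ and, by symmetry, $Rp'=0$. The forms of distinct innovative subspaces are therefore linearly independent, which bounds their number by $m$. Finally, telescoping gives

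$$\sqrt\gamma\le\|R'p'\|=\big\|\big(\Pi'^{\otimes t}-(\Pi'\Pi)^{\otimes t}\big)p'\big\|\le t\|\Pi'(I-\Pi)\|,$$

and $\Pi'(I-\Pi)=\Pi'(\Pi'-\Pi)$. ∎

### Proof of Lemma 2

*First bound.* For a linear form $l$, condition (a) gives $p(d)l(d)=p(d)(Rl)(d)$ almost surely. By (4) and (1),

$$W(pl)\le\|Rl\|^2+3\eta\|l\|^2. \tag{6}$$

Let $F\in\mathcal H_t$. By telescoping and the symmetry of $F$, we have $F(x)=\langle T,x^{\otimes t}\rangle$ for the tensor

$$T=\Pi^{\otimes t}F+\sum_{j=0}^{t-1}\big(I^{\otimes j}\otimes\Pi^{\otimes(t-1-j)}\otimes(I-\Pi)\big)F.$$

Here $\|T\|\le(t+1)\|F\|$, and applying $\Pi$ to the last index of $T$ gives $RF$. Fixing the first $t-1$ indices of $T$ therefore yields linear forms $l_\alpha$ with

$$F=\sum_\alpha x_\alpha l_\alpha,\qquad\sum_\alpha\|Rl_\alpha\|^2=\|RF\|^2,\qquad\sum_\alpha\|l_\alpha\|^2\le(t+1)^2\|F\|^2.$$

Using the representation $pF=\sum_\alpha x_\alpha(pl_\alpha)$ and (6), we obtain

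$$W_+(pF)\le\|RF\|^2+3(t+1)^2\eta\|F\|^2. \tag{7}$$

Inequalities between positive semidefinite forms may be tensored. The tensor product of the right sides of (7) and (6) is at most $R\otimes R+7(t+1)^2\eta I$. As a tensor in $\mathcal H_t\otimes\mathcal H_1$, $\partial Q$ equals $(t+1)Q$. Hence, by (4),

$$(W_+\otimes W)\big(p(x)p(y)\,\partial Q\big)\le(t+1)^2\big(\|RQ\|^2+7(t+1)^2\eta\|Q\|^2\big)\le\frac{8(t+1)^4}{\gamma}W(Q).$$

Summing over the at most $M^{t+1}$ forms $Q_j$ gives $\mathcal E(pp^T)\le8(t+1)^4M^{t+1}/\gamma\le2\Gamma^4$.

*Second bound.* If $F=\sum_\alpha x_\alpha F_\alpha$, then $F$ is the symmetrization of the tensor with slices $F_\alpha$. Symmetrization and projection are contractions, so

$$\|RF\|^2\le\sum_\alpha\|RF_\alpha\|^2\le\gamma^{-1}\sum_\alpha W(F_\alpha).$$

Thus $W_+\succeq\gamma R$.

Let $b\perp\mathcal S$ be a unit vector. Since $A(pb)=0$, we have $W(pb)\le3\eta$. So $pb=\sum_ja_jQ_j$ with $\sum_ja_j^2\le3\eta$, and the Cauchy–Schwarz inequality gives

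$$(W_+\otimes W)\big(B\,\partial(pb)\big)\le3\eta\,\mathcal E(B). \tag{8}$$

Let $\{h_i\}$ be any orthonormal basis of $\mathcal H_t$. Replacing $x$ by $\Pi x$ in $B\,\partial(pb)$, and using $b(\Pi x)=0$, gives the polynomial

$$(Rp)(x)\sum_ih_i(x)\;b(y)\,(BRh_i)(y).$$

By (1) and (b), multiplication by $Rp$ on $\mathcal H_t$ has Gram operator at least $4^{-t}\gamma I$. Together with $W_+\succeq\gamma R$, this shows that the left side of (8) is at least $4^{-t}\gamma^2\sum_iW(b\cdot BRh_i)$. For a unit form $h$, take $h_1=h$. Since $W\succeq A$,

$$\mathbb E\,(b^Td)^2(BRh)(d)^2\le3\cdot4^t\gamma^{-2}\eta\,\mathcal E(B).$$

Summing over an orthonormal basis of $\mathcal S^\perp$ completes the proof. ∎

### Proof of Lemma 3

For $h\in\mathcal H_t$ we have $\Sigma_0h=\mathbb E[\|d\|^2h(d)\,d^{\otimes t}]$. Also $\|(I-R)d^{\otimes t}\|\le t\operatorname{dist}(d,\mathcal S)\|d\|^{t-1}$. By Cauchy–Schwarz,

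$$\|(I-R)\Sigma h\|\le t\,\ell(h)+3M\eta\|h\|. \tag{9}$$

Let $K=\Sigma B$ and $Y=(I-R)KR$. Lemma 2 and (9) give $\|Y\|\lesssim\sqrt\eta$. The operator $K-Y$ leaves the range of $R$ invariant.

Let $(\lambda,v)$ be an isolated eigenpair of $H=\Sigma^{1/2}B\Sigma^{1/2}$, and let $f=\Sigma^{-1/2}v$. Then

$$\lambda f=B\Sigma f,\qquad\langle f,\Sigma f\rangle=1,\qquad\|\Sigma f\|\le\sqrt2. \tag{10}$$

Since $|\lambda|\ge\tau$, it follows that $\|f\|\lesssim1$.

On the circle $|\zeta-\lambda|=\tau/2$, the identity

$$(\zeta-K)^{-1}=\zeta^{-1}\big(I+\Sigma^{1/2}(\zeta-H)^{-1}\Sigma^{1/2}B\big)$$

shows that $\|(\zeta-K)^{-1}\|\lesssim1$. No bound on $\Sigma^{-1}$ is needed here. By a Neumann series, $\zeta-(K-Y)$ is invertible, and its inverse differs from $(\zeta-K)^{-1}$ by $\lesssim\sqrt\eta$. That inverse preserves the range of $R$. Hence $\|(I-R)(\zeta-K)^{-1}R\|\lesssim\sqrt\eta$ on the circle.

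Since $K=\Sigma^{1/2}H\Sigma^{-1/2}$,

$$\frac1{2\pi i}\oint(\zeta-K)^{-1}d\zeta=\Sigma^{1/2}vv^T\Sigma^{-1/2}=(\Sigma f)f^T.$$

Multiplying by $I-R$ on the left and $R$ on the right, we conclude that

$$\|(I-R)\Sigma f\|\;\|Rf\|\lesssim\sqrt\eta.$$

Now suppose $\|Rf\|\ge\Gamma^{-2}$, and put $e=(I-R)\Sigma f$. Then $\|e\|\lesssim\sqrt\eta$. By (10), $\lambda f=BR\Sigma f+Be$, so Lemma 2 gives $\ell(f)\lesssim\sqrt\eta$. Finally,

$$1=\langle Rf,\Sigma f\rangle+\langle f,e\rangle\le\sqrt2\,\|Rf\|+\tfrac14,$$

which implies $\|Rf\|\ge1/2$. ∎

### Proof of Lemma 4

Write $B=B_0+\xi pp^T$, with $B_0$ orthogonal to $pp^T$ in the Frobenius inner product. Given $B_0$, the variable $\xi$ is Gaussian with variance $(1+\mathcal E(pp^T))^{-1}$. By Lemma 2 its density is at most $\Gamma^2$.

Fix $B_0$ and put $u=\Sigma^{1/2}p$. The matrix in Step 4 is $H(\xi)=H(0)+\xi uu^T$. Its ordered eigenvalues $\lambda_1(\xi),\dots,\lambda_m(\xi)$ are nondecreasing Lipschitz functions, and their sum has derivative $\|u\|^2$. By (5), for almost every $\xi$ there is an index $i$ with $\lambda_i'(\xi)\ge\Gamma^{-2}$.

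Let $Z$ consist of zero and the $m-1$ eigenvalues of the compression of $H(\xi)$ to $u^\perp$. This set does not depend on $\xi$. By Cauchy interlacing, a point of $Z$ lies weakly between any two consecutive eigenvalues of $H(\xi)$. So an eigenvalue at distance at least $\tau$ from $Z$ is isolated.

For each $i$, a change of variables gives

$$\big|\{\xi:\lambda_i'\ge\Gamma^{-2},\ \operatorname{dist}(\lambda_i,Z)<\tau\}\big|\le\Gamma^2\int\lambda_i'\,\mathbf 1\{\operatorname{dist}(\lambda_i,Z)<\tau\}\,d\xi\le2\tau m\Gamma^2.$$

The union of these $m$ sets has conditional probability at most $2m^2\Gamma^{-4}$. This is at most $\delta/(2m)$, since $m\le\delta\Gamma/2$. Almost everywhere outside the union, some isolated eigenvalue has derivative at least $\Gamma^{-2}$. The derivative of a simple eigenvalue with unit eigenvector $v$ is $\langle v,u\rangle^2=\langle f,\Sigma p\rangle^2$. ∎

### Proof of Theorem 5

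The expectation of $\|B\|_F^2+\mathcal E(B)$ is the dimension $m(m+1)/2$. By Markov's inequality, the hypothesis of Lemma 3 fails with probability at most $\delta/2$. By Lemma 1, the conclusion of Lemma 4 fails for some innovative subspace with probability at most $\delta/2$. Assume that neither failure occurs.

*First assertion.* Fix an innovative $\mathcal S$, and take $f$ from Lemma 4. By (9), $\|(I-R)\Sigma p\|\le3M\eta$. Hence

$$\Gamma^{-1}\le|\langle f,\Sigma p\rangle|\le2\|Rf\|+3M\eta\|f\|.$$

Since $\Gamma\ge4$, this gives $\|Rf\|\ge\Gamma^{-2}$, and Lemma 3 applies.

For a unit vector $u$ we have $u^TG_fu=W(uf)$. If $u\in\mathcal S$, this is at least $\gamma/(4(t+1))$ by (4) and (1). If $u\perp\mathcal S$, it is at most $\ell(f)^2+3\eta\|f\|^2\lesssim\eta$. Since $G_f\succeq0$ and $\|G_f\|\lesssim1$,

$$\|G_f-\Pi G_f\Pi\|\lesssim\sqrt\eta. \tag{11}$$

The matrix $\Pi G_f\Pi$ has range $\mathcal S$, and its nonzero eigenvalues are at least twice the threshold in Step 5. By Weyl's inequality and the Davis–Kahan theorem, the output has the dimension of $\mathcal S$ and is at distance $\lesssim\|G_f-\Pi G_f\Pi\|$ from it.

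*Second assertion.* Every $f$ from Step 4 satisfies

$$1=\Sigma(f)\le\max_k\|R_kf\|^2+3M\eta\|f\|^2.$$

So each $f$ has an index $k$ with $\|R_kf\|\ge1/2$. We have already seen that each $k$ has such an $f$. It remains to improve (11) for such a pair.

Let $j\ne k$. By Lemma 1 there is a unit vector $b\perp\mathcal S_k$ with $\|\Pi_jb\|\ge\sqrt\gamma/t$. Condition (c) for $\mathcal S_j$, inequality (1), and Lemma 3 for $\mathcal S_k$ give

$$\frac{\gamma^2}{t^2(t+1)}\|R_jf\|^2\le A(bf)\le\mathbb E\,f(d)^2\operatorname{dist}(d,\mathcal S_k)^2\lesssim\eta. \tag{12}$$

Therefore $G_f$ differs by $\lesssim\eta$ from $\mathbb E[f(d)^2dd^T\mathbf 1\{d\in\mathcal S_k\}]$, a symmetric matrix with range in $\mathcal S_k$. Thus (11) holds for $\Pi_k$ with $\eta$ in place of $\sqrt\eta$. ∎

### Proof of Lemma 6

Fix $k$ and condition on the other subspaces. Vanishing on one of them imposes at most $\binom{r+t-1}{t}$ linear conditions on $\mathcal H_t$. So some unit form $p$, independent of $g_k$, vanishes on all of them. Let $y=v_k+\rho g_k$. By (3), $\mathbb E\,p(y)^2\ge\rho^{2t}$.

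The Carbery–Wright inequality [26] states that a nonzero polynomial $q$ of degree at most $t$ satisfies $\mathbb P\{|q(g)|\le\beta^t(\mathbb Eq(g)^2)^{1/2}\}\le Ct\beta$. Take $\beta=\delta/(2CtN)$. Together with Markov's inequality, this shows that, except with probability $\delta/N$,

$$|p(y)|\ge(\beta\rho)^t\quad\text{and}\quad\|y\|\le1+\sqrt{2MN/\delta}.$$

Now use $\|R_kp\|\ge|p(y)|/\|y\|^t$ and a union bound over $k$. ∎

### Proof of Lemma 7

Put $q=2t+2$, and let $F$ be a unit form of degree at most $q$. For $j\le t+1$ we have $\|\Delta^jF\|\le(q^2\sqrt M)^j\lesssim1$. Also,

$$\big(\mathbb E\|d+\sigma g\|^{2q}\big)^{1/(2q)}\le(1+\sigma)\sqrt{M+2q}.$$

In both versions of Data Model 1 the observations are independent. So the empirical mean of $\Delta^jF$ has standard deviation $\lesssim(1+\sigma)^{q-2j}/\sqrt n$. For $0\le\nu\le1+\sigma^2$, its coefficient in $L_\nu(F)$ has absolute value at most $(1+\sigma)^{2j}$. Apply Chebyshev's inequality to these means, with $F$ ranging over orthonormal bases of $\mathcal H_0,\dots,\mathcal H_q$. With probability at least $1-\delta$,

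$$|L_\nu(F)-\mathbb EL_\nu(F)|\le\eta_0\|F\| \tag{13}$$

for all such $\nu$ and all forms $F$ of degree at most $q$. Gaussian smoothing acts on polynomials as the heat semigroup, so

$$\mathbb EL_\nu(F)=\mathbb E\big(e^{(\sigma^2-\nu)\Delta/2}F\big)(d). \tag{14}$$

For $\nu\le\sigma^2$, the matrix $\mathbb E\hat A_\nu$ is the moment matrix of $d+\sqrt{\sigma^2-\nu}\,g$, so it is positive semidefinite. By (13), the scan does not stop there.

Now let $\nu=\sigma^2+h$ with $0<h\le1$. Take an innovative $\mathcal S$, a unit vector $b\perp\mathcal S$, and $Q=pb$. Then $\|Q\|\le1$, $Q(d)=0$ almost surely, and $\nabla Q(d)=p(d)b$ when $d\in\mathcal S$. Expanding (14) gives

$$\mathbb E\hat A_\nu(Q)\le-h\,\mathbb E\|\nabla Q(d)\|^2+\Gamma^Ch^2\le-h\,\mathbb Ep(d)^2+\Gamma^Ch^2.$$

By Cauchy–Schwarz, $\Sigma_0(p)^2\le\mathbb Ep(d)^2\cdot\mathbb E\|d\|^{2t+4}$. So (5) yields

$$\mathbb Ep(d)^2\ge\Gamma^{-4}. \tag{15}$$

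The grid contains a point with $5\Gamma^4\eta_0\le h\le6\Gamma^4\eta_0$. At that point $\mathbb E\hat A_\nu(Q)\le-h\Gamma^{-4}/2<-2\eta_0$. By (13), the scan stops there or earlier. Thus $0<\nu-\sigma^2\le6\Gamma^4\eta_0$ at the stopping value. The bias in (14) is then $\lesssim\eta_0\|F\|$, and (13) completes the proof. ∎

### Proof of Theorem 8

The two assertions are vacuous if no innovative subspace exists. Otherwise, Lemma 7 supplies the input of Theorem 5 with $\eta=\varepsilon\Gamma^{C_1-C_2}$. For large $C_2$, the two error bounds of Theorem 5 are below $\sqrt\varepsilon$ and $\min\{\varepsilon,\sqrt\gamma/(4t)\}$, respectively. Computing the empirical moments and scanning at most $n$ values of $\nu$ take $n(tM)^{O(t)}$ operations. ∎

### Proof of Theorem 9

We first record an elementary bound. If $q$ is a polynomial of degree at most $j$, Gaussian hypercontractivity [27] gives $\mathbb Eq(g)^4\le9^j(\mathbb Eq(g)^2)^2$. For a unit vector $u$ and real $\theta$, the slab $|u^Tg-\theta|\le\beta$ has probability at most $\beta$. By Cauchy–Schwarz,

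$$\mathbb E\big[q(g)^2\,\mathbf 1\{|u^Tg-\theta|>9^{-j}/4\}\big]\ge\tfrac12\,\mathbb Eq(g)^2. \tag{16}$$

Run Algorithm 2 with $\eta_0=\varepsilon^2\Gamma^{-C}$ and remove duplicates. Fix $k$, drop it from $w_k,\mu_k,\Lambda_k$, and let $f$ be the direction whose output approximates $\mathcal S_k$. Let $\mathbb E_k$ denote integration against $w\,\mathcal N(\mu,\Lambda)$.

By Lemma 1, the form $p$ of $\mathcal S_k$ vanishes on the other components. So $\mathbb Ep(d)^2\le\sqrt w$, and (15) gives $w\ge\Gamma^{-8}$. The moment bound and Jensen's inequality then give

$$(\|\mu\|^2+\operatorname{tr}\Lambda)^{2t+2}\le\Gamma^8. \tag{17}$$

Put $F=f^2$, and define

$$a=\mathbb E_kF,\qquad\bar d=a^{-1}\mathbb E_k[Fd],\qquad h=\mathbb E_k\nabla F,$$
$$V=\mathbb E_k\big[F(d-\bar d)(d-\bar d)^T\big],\qquad K=aI+\mathbb E_k\big[\nabla F\,(d-\bar d)^T\big].$$

By (10) and (12), $\mathbb E_k[\|d\|^2F]\ge1/2$. Cauchy–Schwarz then gives $1/a\le4\|f\|^2\lesssim1$. Each integrand above has degree at most $2t+2$ and contains a factor $f$. By (12), integrating it over the whole mixture changes the result by $\lesssim\sqrt\eta$. Hence Lemma 7 provides all five quantities with error $\lesssim\sqrt\eta$.

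Gaussian integration by parts gives

$$\bar d=\mu+\Lambda h/a,\qquad V=\Lambda K,\qquad K=aI+H\Lambda,$$

where $H=\mathbb E_k\nabla^2F-hh^T/a$ has norm $\lesssim1$. To invert $K$, write $d=\mu+\Lambda^{1/2}g$ and $\bar g=\Lambda^{1/2}h/a$. Integration by parts also gives

$$X:=aI+\Lambda^{1/2}H\Lambda^{1/2}=\mathbb E_k\big[F(g-\bar g)(g-\bar g)^T\big].$$

By (16), $X\succeq(81^{-t}a/32)I$. Therefore

$$K^{-1}=a^{-1}\big(I-H\Lambda^{1/2}X^{-1}\Lambda^{1/2}\big)$$

has norm $\lesssim1$. The parameters are now given by

$$\Lambda=VK^{-1},\qquad\mu=\bar d-\Lambda h/a,\qquad w=a\big/\mathbb E_{\mathcal N(\mu,\Lambda)}F.$$

The last denominator is at least $a$. It is a polynomial in $(\mu,\Lambda)$, and by (17) its Lipschitz constant near the true value is $\lesssim1$. So all parameters are obtained with error $\lesssim\sqrt\eta$, which is below $\varepsilon$. The same holds after projecting the covariance estimates onto the positive semidefinite cone. The estimate of $\sigma^2$ is $\nu$.

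The excess error of a plug-in classifier is at most the sum of the $L^1$ errors of the weighted component densities. Two Gaussians with covariances $\Omega,\Omega'\succeq\sigma^2I$ and means $\mu,\mu'$ are at $L^1$ distance $O(\|\mu-\mu'\|/\sigma+\|\Omega-\Omega'\|_F/\sigma^2)$. Since $N\le m$, the last assertion follows. ∎

### Proof of Theorem 10

*Construction.* Write the first two coordinates of a standard Gaussian vector in polar form. Replace the angle by an independent uniform multiple of $\pi/(t+1)$, and call the result $s$. Let $L^{4t+4}=\mathbb E\|g\|^{4t+4}$, so that $1\le L^2\le M+4t+4$. For $U\in O(M)$, put $d_U=Us/L$. This vector meets the moment bound and lies on $t+1$ hyperplanes.

For one of these hyperplanes, let $p$ be the normalized product of the unit normals of the others. Evaluating it at a unit vector in the distinguished plane gives

$$\|Rp\|\ge\prod_{j=1}^t\sin\frac{\pi j}{t+1}=\frac{t+1}{2^t}.$$

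On each hyperplane, the conditional law of $s$ has density $\sqrt{\pi/2}\,|y|$ relative to the standard Gaussian, where $y$ is the coordinate in the distinguished plane. By (16) and (3), condition (c) holds with constant $9^{-t-1}L^{-2t-2}/(8(t+1))$. This verifies the stated $\gamma$.

Let $U_0$ be the planar rotation by $\pi/(2t+2)$. Each hyperplane of $d_U$ is at distance at least $\sin(\pi/(2t+2))\ge1/(t+1)$ from each hyperplane of $d_{UU_0}$. So no output is accurate for both.

*First assertion.* A trigonometric polynomial of degree at most $2t+1$ has the same average over $2t+2$ equally spaced angles as over the circle. Hence $Us$ has the standard Gaussian moments up to order $2t+1$ for every $U$. These moments cannot distinguish $U$ from $UU_0$.

*Second assertion.* After rescaling, an observation is $\sqrt\kappa\,Us+\sqrt{1-\kappa}\,g$, where $\kappa=(1+L^2\sigma^2)^{-1}\le1/2$. Write its density relative to the standard Gaussian as $1+\psi(U^Tx)$. The function $\psi$ depends on two coordinates. With $\{h_\alpha\}$ the orthonormal Hermite polynomials in those coordinates,

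$$\|\psi\|_{L^2}^2=\sum_{|\alpha|\ge2t+2}\kappa^{|\alpha|}\big(\mathbb Eh_\alpha(s)\big)^2.$$

Mehler's formula [27] gives $\sum_\alpha2^{-|\alpha|}h_\alpha(x)h_\alpha(y)\le\frac43e^{(\|x\|^2+\|y\|^2)/6}$ for $x,y\in\mathbb R^2$. Average this over the planar parts of two independent copies of $s$. At $\kappa=1/2$ the displayed sum is then at most $\frac43(\frac32)^2-1=2$. Therefore

$$\|\psi\|_{L^2}^2\le2(2\kappa)^{2t+2}\le\chi:=2(2/\sigma^2)^{2t+2}.$$

Comparing each with the Gaussian law, the laws of $n$ observations under $U$ and $UU_0$ are at total variation distance at most $\sqrt{(1+\chi)^n-1}$. Success requires this to be at least $1/2$. So $n\chi\ge\log(5/4)>1/5$.

*Third assertion.* The function $\psi$ is invariant under the planar rotation by $\pi/(t+1)$, and its average over all planar rotations is zero. Its angular frequencies are therefore nonzero multiples of $2t+2$. Consequently, on every sphere it is orthogonal to the spherical harmonics of degree below $2t+2$.

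The spaces of spherical harmonics of degrees $j\ge2t+2$ are inequivalent, absolutely irreducible representations of $O(M)$. Their dimensions are at least $\binom{M+j-2}{j}\ge D:=\binom{M+2t}{2t+2}$. For Haar distributed $U$ and $|\varphi|\le1$, Schur orthogonality gives

$$\mathbb E_U\langle\varphi,\psi\circ U^T\rangle_{L^2}^2\le\chi/D.$$

Let the oracle return the Gaussian expectation whenever that answer is admissible. Fix the internal randomness of a method that makes at most $k$ queries, and follow the queries it makes when all answers are Gaussian. By Markov's inequality, all these answers are admissible except with probability $k\chi/(D\omega^2)$ over $U$. The resulting output does not depend on $U$. Since $U$ and $UU_0$ have the same law, it is accurate with probability at most $1/2$. Success therefore requires $k\chi/(D\omega^2)\ge1/4$, which is the stated bound. ∎
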